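\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{define}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}

\begin{document}

\title{The Memory--Delay Tradeoff of Multi-Source Bayesian Quickest Change-Point Detection with Unknown Post-Change Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the detection delay depends on memory when a change affects $L$ independent sources at once and each source has its own unknown post-change parameter. The observer may run any finite-state algorithm. Let $b=|\log\alpha|+|\log\rho|$, where $\alpha$ is the false alarm probability and $\rho$ is the parameter of the geometric change-point. Let $\alpha\to0$, $L\to\infty$ and $b/L\to\infty$. We show that with one counter and $R$ nats of memory per source, the optimal delay is asymptotic to $b/(L\Phi(p,R))$. Here $p$ is the empirical distribution of the parameters, and $\Phi$ is a single-letter information bottleneck function. One deterministic procedure, which does not know $p$, approaches this delay for all parameter vectors with $O(L)$ operations per time slot. No algorithm with the same memory does better on more than a vanishing fraction of them. We deduce the exact memory rate of $\epsilon$-optimality for every $\epsilon$. In particular, when each parameter takes $I$ values, asymptotic optimality needs $\log_2b+L\log_2I+o(L)$ bits, and this amount is enough. We then extend the study to sublinear memory, where a strong data processing constant determines the delay.
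\end{abstract}

\section{Introduction}\label{sec:intro}

Many monitoring systems watch a large number of sources for one event. A transmitter that switches on is heard by all nearby spectrum sensors, and a tremor reaches all stations of a seismic array. The strength of the effect differs from source to source and is not known in advance. The observer must learn these strengths from the data while it decides whether anything has happened, and it must store what it learns.

In Bayesian quickest change-point detection (QCD), the change-point is geometric with parameter $\rho$, and the average delay is minimized under a bound $\alpha$ on the false alarm probability \cite{Shiryaev,TV}. Geng, Bayraktar and Lai \cite{GBL} studied the cost of unknown post-change parameters in this framework. They proved that a bank of Shiryaev--Roberts charts, one for each point of a suitable grid, loses at most a fraction $\epsilon$ of the optimal efficiency. With $L$ sources and $I$ values per source, the full bank has $I^L$ charts. They therefore gave a window-based procedure that remains asymptotically optimal and whose computation and storage are linear in $L$. It stores $I$ real numbers per source for each slot of a window, and the window is at least as long as the delay.

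These results bound the required storage from above. They do not say how much storage is necessary, or how well one can do with less. In this paper we answer both questions, with no restriction on the form of the algorithm. Put $b=|\log\alpha|+|\log\rho|$, and suppose that the observer has $be^{RL}$ memory states. The optimal delay is then
\begin{equation}\label{eq:intro}
\frac{b}{L\,\Phi(p,R)}(1+o(1)),\qquad
\Phi(p,R)=\E_p\big[D(f_\lambda,g)\big]-\inf_{U:\,I(\lambda;U)\le R}I(\lambda;X|U).
\end{equation}
Here $g$ and $f_\lambda$ are the densities of one source before and after the change, $\lambda\sim p$, $X\sim f_\lambda$, and $U-\lambda-X$ is a Markov chain. The first term of $\Phi$ is the usual Kullback--Leibler (KL) information. The second is the exact price of limited memory.

The lower bound has to cover detectors that rewrite their state in an arbitrary way at every slot. Counting the bits in the state is not enough, since $\log b$ may be far larger than $RL$. We attach a level and a chart to every state of the detector. The level must rise by about $b$ before the alarm, and the chart limits how fast it can rise from that state. For a typical parameter vector, the states with unusually good charts cover a negligible part of the range of levels. For the upper bound, we propose a \emph{compressed-chart procedure}. It runs a single chart, stored as a lossy source codeword, and it learns that codeword without ever holding estimates for more than a small fraction of the sources.

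There is a large literature on procedures of low complexity. For several streams, \cite{Mei} sums local CUSUM statistics, \cite{FS} obtains second-order optimality when the affected subset is unknown, and \cite{HVK} uses shrinkage estimates of a Gaussian mean. For one unknown parameter, \cite{LP} shows that three real registers suffice for second-order optimality. Short estimation windows are used in \cite{XMX}, and \cite{HPK} replaces plug-in estimates by predictive densities. Reviews are given in \cite{WX,HK}. These works compare their procedures with lower bounds that allow unlimited memory.

Our model of memory is that of Hellman and Cover \cite{HC}; see the survey \cite{BOS}. Recent works such as \cite{GHPS,WWD} give memory--sample tradeoffs for high-dimensional testing and estimation, in terms of orders of magnitude. We are not aware of an earlier exact tradeoff between memory and delay for multi-source QCD.

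Several of our tools are classical. The optimization in \eqref{eq:intro} is due to Witsenhausen and Wyner \cite{WW} and is now called the information bottleneck \cite{TPB}. The closest operational results concern a single rate-limited message: the exponent for testing against independence \cite{AC}, and the growth rate of wealth with compressed side information \cite{EC}. Lemma \ref{lem:few} combines the single-letterization of \cite{AK} with the conditioning device of \cite{Marton}. Lemma \ref{lem:code} is a form of the type covering lemma \cite{CK}. Choosing a likelihood ratio from past data goes back to \cite{RS}. The levels are built from the conditional probability of a false alarm, a martingale that also underlies \cite{RRLK}. What is new here is the reduction of an arbitrary finite-state detector to a family of charts (Lemma \ref{lem:charts}), the learning of the best chart within the same memory, and the resulting tradeoff.

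Section \ref{sec:model} sets up the model. Section \ref{sec:main} describes the procedure and states the tradeoff, and Section \ref{sec:ext} treats sublinear memory. The proofs are collected in Section \ref{sec:proof}. Section \ref{sec:num} evaluates two examples, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}

\subsection{Problem Formulation}

At slot $n\ge1$ the observer receives $\bX_n=(X_{1,n},\dots,X_{L,n})$. The change-point $t$ satisfies $P(t=k)=\rho(1-\rho)^{k-1}$ for $k\ge1$, where $0<\rho\le1/2$. Given $t$, all the $X_{l,n}$ are independent, with density $g$ for $n<t$ and $f_{\lambda_l}$ for $n\ge t$. The vector $\bl=(\lambda_1,\dots,\lambda_L)\in\Lambda^L$ is unknown. We write $\bg$ and $f_{\bl}$ for the two product densities, $P^{\bl}$ for the law of the whole model, and $P_\infty$ for the law with no change. Logarithms are natural, and $D(\cdot,\cdot)$ is the KL divergence.

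We assume that $\Lambda$ is a compact metric space, that $g$ and all $f_\lambda$ are positive densities with respect to a common $\sigma$-finite measure, and that $f_\lambda(x)$ is continuous in $\lambda$. We also assume
\begin{equation}\label{eq:K}
K:=\int\big(1+F(x)^2\big)\max_{\lambda}f_\lambda(x)\,dx<\infty,\qquad
F(x):=\max_\lambda\Big|\log\frac{f_\lambda(x)}{g(x)}\Big|.
\end{equation}
This covers finite families whose log-likelihood ratios have second moments under every $f_\lambda$. It also covers Gaussian changes of mean or variance over compact parameter sets.

\begin{define}
A detector with $S$ states has a set of $S$ working states, an initial working state $M_0$, and an alarm state $\partial$. At slot $n$ it draws $M_n$ from a kernel $\kappa_n(\cdot\,|M_{n-1},\bX_n)$. It stops at $\tau=\inf\{n:M_n=\partial\}$. The detector is time-invariant if $\kappa_n$ does not depend on $n$, and clocked otherwise.
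\end{define}

The kernels are arbitrary, so computation and fresh randomness are free. Only what is carried from one slot to the next is counted. The performance metrics are
\[
\ADD(\tau;\bl):=\E^{\bl}[(\tau-t)^+],\qquad
\PFA(\tau):=P^{\bl}(\tau<t)=\E_\infty[(1-\rho)^\tau].
\]
As in \cite{GBL}, the observer wants a small delay for all $\bl$ subject to $\PFA(\tau)\le\alpha$. We take $\alpha\le1/2$ and define
\begin{equation}\label{eq:m}
b:=\log\frac1{\rho\alpha},\qquad
m:=\begin{cases}\log(S/b)&\text{for a time-invariant detector},\\ \log S&\text{for a clocked detector}.\end{cases}
\end{equation}
For a time-invariant detector, $m$ is the memory left after paying for one counter that counts up to $b$. Except in Section \ref{sec:ext}, limits are taken along an arbitrary sequence with
\begin{equation}\label{eq:regime}
L\to\infty,\qquad\alpha\to0,\qquad b/L\to\infty .
\end{equation}
The densities are fixed, while $\rho$ may vary. The ratio $b/L$ is the order of the delay when $\bl$ is known, and it may grow at any speed. In particular, one may let $\alpha\to0$ first and $L\to\infty$ afterwards.

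\subsection{Other Related Formulations}\label{sec:other}

The prior on $t$ is not essential. All our theorems remain true if the constraint is $\E_\infty[\tau]\ge e^b$ and the delay is Lorden's or Pollak's worst-case delay \cite{Lorden71,Pollak}. Section \ref{sec:minimax} gives the changes to the proofs.

In \cite{GBL} the sources may have different families. If finitely many kinds of source occur in fixed rational proportions, we can bundle them into identical vector-valued sources. Our theorems then apply to the bundles.

\section{The Compressed-Chart Procedure and Its Optimality}\label{sec:main}

\subsection{The compressed-chart procedure}\label{sec:proc}

Let $\cP$ be the set of probability measures on $\Lambda$, which is compact in the weak topology. For $\pi\in\cP$ put
\[
f_\pi:=\int f_\lambda\,\pi(d\lambda),\qquad d(\lambda,\pi):=\int f_\lambda\log\frac{f_\pi}{g}\,dx .
\]
We have $|\log(f_\pi/g)|\le F$. By \eqref{eq:K} and dominated convergence, $d$ is continuous on $\Lambda\times\cP$ and $|d|\le K$. A vector $(v_1,\dots,v_L)\in\cP^L$ defines a chart with increment
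\begin{equation}\label{eq:Z}
Z_n=\sum_{l=1}^L\log\frac{f_{v_l}(X_{l,n})}{g(X_{l,n})},
\end{equation}
whose post-change mean is $\sum_ld(\lambda_l,v_l)$. The procedure looks for a chart with a large mean and a short description.

Fix a rate $R\ge0$ and an accuracy $\zeta>0$. The procedure uses the following ingredients. They are specified in Section \ref{sec:proof}, and none depends on $L$, $\alpha$ or $\rho$.
\begin{itemize}
\item A finite set $\cV\subset\cP$.
\item A finite-state estimator that reads $n_0$ samples of source $l$ and outputs an estimate $y_l$ of the function $d(\lambda_l,\cdot)$ on $\cV$. The estimate lies in a finite set $\cY$ of functions from $\cV$ to $[-K,K]$.
\item A block length $\ell$ and a codebook $\mathcal C\subset\cV^\ell$ with prefix-free binary descriptions. We write $|c|$ for the length in nats of the description of $c$. An \emph{encoder} is any map $e:\cY^\ell\to\mathcal C$, so there are finitely many encoders.
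\item A number of groups $G$ and a period $T>2Gn_0$.
\end{itemize}

Split the sources into blocks of $\ell$, ignoring the fewer than $\ell$ that are left over. Split the blocks into $G$ groups of nearly equal size. A \emph{sweep} lasts $Gn_0$ slots. It estimates the sources of one group, uses the estimates, erases them, and moves to the next group. Let $\by_j\in\cY^\ell$ be the estimates for block $j$, and write $\langle\by,c\rangle=\sum_{i=1}^\ell y_i(c_i)$. For an encoder $e$ define
\[
\mathrm{len}(e):=\sum_j|e(\by_j)|,\qquad \mathrm{gain}(e):=\sum_j\langle\by_j,e(\by_j)\rangle .
\]
Each period of $T$ slots has three steps.
\begin{enumerate}
\item Make one sweep and keep only the histogram of the $\by_j$, which determines $\mathrm{len}$ and $\mathrm{gain}$. Select an encoder $e$ of largest gain among those with $\mathrm{len}(e)\le(R+\zeta)L$. The proof shows that such encoders exist.
\item Make a second sweep, with fresh estimates $\by'_j$, and append the descriptions of the words $e(\by'_j)$ to a binary string. If its length would exceed $(R+2\zeta)L$ nats, declare the period void. Otherwise the string describes a chart.
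\item In each remaining slot, compute $Z_n$ from \eqref{eq:Z} with this chart.
\end{enumerate}
Set $Z_n=0$ during sweeps and in void periods. The only information passed from one period to the next is the integer counter in
\begin{equation}\label{eq:counter}
C_0=0,\qquad C_n=\big(C_{n-1}+\lfloor Z_n\rfloor\big)^+,\qquad \tau_{CC}:=\inf\{n:C_n\ge b\}.
\end{equation}

\subsection{The information function and the lower bound}

Let $\lambda\sim p\in\cP$. Let $U$ be any random variable jointly distributed with $\lambda$, and let $\pi_U$ be the conditional law of $\lambda$ given $U$. Define
\begin{equation}\label{eq:Phi}
\bar D(p):=\int D(f_\lambda,g)\,p(d\lambda),\qquad
\Phi(p,R):=\sup_{U:\,I(\lambda;U)\le R}\E\big[D(f_{\pi_U},g)\big].
\end{equation}
If $X\sim f_\lambda$ given $(\lambda,U)$, then $\E[D(f_{\pi_U},g)]=\bar D(p)-I(\lambda;X|U)$. Hence \eqref{eq:Phi} agrees with \eqref{eq:intro}. As $R$ runs from $0$ to $\infty$, $\Phi(p,R)$ rises concavely from $D(f_p,g)$ to $\bar D(p)$.

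\begin{thm}[Lower bound]\label{thm:lb}
Let $R\ge0$, $\delta>0$ and $p\in\cP$. Consider any sequence of detectors, time-invariant or clocked, with $\PFA(\tau)\le\alpha$ and $m\le RL+o(L)$. Under \eqref{eq:regime}, the product measure $p^L$ satisfies
\[
p^L\left\{\bl:\ \ADD(\tau;\bl)\ge\frac{b}{L\,(\Phi(p,R)+\delta)}\right\}\to1 .
\]
\end{thm}
\begin{proof}The proof is given in Section \ref{sec:proofmain}.\end{proof}

The detector in this theorem may know $p$. An exceptional set cannot be avoided, because a detector tuned to one vector $\bl$ needs nothing beyond the counter.

\subsection{Optimality and $\epsilon$-optimality}

Let $p_{\bl}$ denote the empirical distribution of $\lambda_1,\dots,\lambda_L$.

\begin{thm}\label{thm:ub}
Let $R\ge0$ and $\delta>0$. The ingredients of Section \ref{sec:proc} can be chosen so that the following holds eventually along \eqref{eq:regime}. The compressed-chart procedure is a deterministic time-invariant detector with $\PFA(\tau_{CC})\le\alpha$ and $m\le(R+\delta)L$. It uses $O(L)$ arithmetic operations and likelihood evaluations per slot. For every $\bl\in\Lambda^L$ with $\Phi(p_{\bl},R)>\delta$,
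\[
\ADD(\tau_{CC};\bl)\le\frac{b}{L\,(\Phi(p_{\bl},R)-\delta)} .
\]
\end{thm}
\begin{proof}The proof is given in Section \ref{sec:proofmain}.\end{proof}

Under $p^L$ we have $p_{\bl}\to p$ in probability, and $\Phi$ is continuous by Lemma \ref{lem:Phi}. Letting $\delta\to0$ slowly, the two theorems give \eqref{eq:intro} whenever $\Phi(p,R)>0$. The same sequence of detectors is optimal for all $p$.

We next measure efficiency against $b/\sum_lD(f_{\lambda_l},g)$. This is the multi-source benchmark of \cite{GBL} without the term $|\log(1-\rho)|$ in its denominator, which is negligible as $L\to\infty$.

\begin{define}
Let $0\le\epsilon<1$. A sequence of detectors with $\PFA(\tau)\le\alpha$ is $\epsilon$-optimal if
\[
\limsup\ \sup_{\bl\in\Lambda^L}\ \frac{\ADD(\tau;\bl)}{b}\sum_{l=1}^LD(f_{\lambda_l},g)\le\frac1{1-\epsilon}.
\]
\end{define}

\begin{cor}\label{cor:eps}
Suppose that $D(f_\lambda,g)>0$ for all $\lambda\in\Lambda$, and put
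\[
R^*(\epsilon):=\inf\big\{R\ge0:\ \Phi(p,R)\ge(1-\epsilon)\bar D(p)\text{ for all }p\in\cP\big\}.
\]
Every $\epsilon$-optimal sequence of time-invariant detectors has $\liminf m/L\ge R^*(\epsilon)$. If $R^*(\epsilon)<\infty$, which is always true for $\epsilon>0$, then some such sequence has
\[
\log S=\log b+L\,R^*(\epsilon)+o(L).
\]
If $\Lambda$ consists of $I$ points with distinct distributions, then $R^*(0)=\log I$.
\end{cor}
\begin{proof}The proof is given in Section \ref{sec:proofmain}.\end{proof}

\begin{rmk}
The last statement settles the space complexity of the multi-source problem of \cite{GBL} up to $o(L)$ bits. An asymptotically optimal observer needs room for one counter and for the \emph{index} of one of the $I^L$ charts. It needs no window, and no algorithm can manage with less.
\end{rmk}

\section{Extension: Sublinear Memory}\label{sec:ext}

Suppose now that $m=o(L)$. If $g$ is not a mixture of the $f_\lambda$, then $\min_p\Phi(p,0)>0$. The case $R=0$ of Section \ref{sec:main} then gives the optimal worst-case delay $b/(L\min_pD(f_p,g))$. If $g=f_p$ for some $p$, a single observation vector carries no evidence on average over $\bl\sim p^L$. Theorem \ref{thm:lb} then says only that the worst-case delay is much larger than $b/L$. In this section we find it exactly.

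Let $\eta(p)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:sdpi}
D(f_\pi,g)\le\eta(p)\,D(\pi,p)\quad\text{whenever }D(\pi,p)<\infty,
\end{equation}
and put $\eta:=\inf_p\eta(p)$. If $f_p\ne g$, then $\eta(p)=\infty$. If $f_p=g$, then $\eta(p)\le1$ is the strong data processing constant \cite{AG} of the channel $\lambda\mapsto f_\lambda$ at input $p$.

\begin{thm}\label{thm:sub}
Suppose that $D(f_\lambda,g)>0$ for all $\lambda$ and that $g=f_p$ for some $p\in\cP$. Then $0<\eta\le1$. Let $L\to\infty$ and $\alpha\to0$, and let the budget $\bar m$ satisfy
\[
\bar m/\log L\to\infty,\qquad \bar m/L\to0,\qquad b/\bar m\to\infty .
\]
Then, over time-invariant detectors with $\PFA(\tau)\le\alpha$ and $m\le\bar m$,
\[
\inf_\tau\ \sup_{\bl\in\Lambda^L}\ADD(\tau;\bl)=\frac{b}{\eta\,\bar m}(1+o(1)).
\]
The lower bound also holds for clocked detectors.
\end{thm}
\begin{proof}The proof is given in Section \ref{sec:proofext}.\end{proof}

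In this range the number of sources has no first-order effect. Each nat of memory yields $\eta$ nats of evidence per slot.

\section{Proof}\label{sec:proof}

\subsection{Proofs in Section \ref{sec:main}}\label{sec:proofmain}

We begin with the regularity of $\Phi$. Put $\Delta(\lambda,\lambda'):=\max_\pi|d(\lambda,\pi)-d(\lambda',\pi)|$. Let $W(p,p')$ be the infimum of $\E[\Delta(\lambda,\lambda')]$ over couplings of $p$ and $p'$. Since $\Delta$ is a continuous pseudometric on a compact space, $W(\cdot,p)$ is convex and weakly continuous, and it vanishes at $p$. By uniform continuity of $d$, for each $\zeta>0$ there is a finite $\cV\subset\cP$ with
\begin{equation}\label{eq:net}
\min_{v\in\cV}\max_\lambda|d(\lambda,\pi)-d(\lambda,v)|\le\zeta\quad\text{for all }\pi\in\cP .
\end{equation}

\begin{lem}\label{lem:Phi}
With $\lambda\sim p$ and $V$ ranging over random elements of $\cP$,
\begin{equation}\label{eq:dual}
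\Phi(p,R)=\sup_{V:\,I(\lambda;V)\le R}\E[d(\lambda,V)] .
\end{equation}
The function $\Phi(p,\cdot)$ is concave and nondecreasing, with values in $[0,K]$. It tends to $\bar D(p)$ as $R\to\infty$, uniformly in $p$. Moreover, for $r\ge0$,
\begin{equation}\label{eq:cont}
|\Phi(p,R)-\Phi(p',R)|\le W(p,p'),\qquad \Phi(p,R+r)\le\Phi(p,R)+K\sqrt{2r}.
\end{equation}
\end{lem}

\begin{proof}
We have $\int d(\lambda,v)\pi(d\lambda)=D(f_\pi,g)-D(f_\pi,f_v)$. Taking $V=\pi_U$ in one direction and $U=V$ in the other gives \eqref{eq:dual}. Time sharing gives concavity. Clearly $\Phi$ is nondecreasing in $R$ and $0\le\Phi\le\bar D\le K$. If $V\in\cV$ approximates the point mass at $\lambda$ as in \eqref{eq:net}, we get $\Phi(p,\log|\cV|)\ge\bar D(p)-\zeta$.

Given a coupling $(\lambda,\lambda')$ and an admissible $V$ for $p$, form the Markov chain $\lambda'-\lambda-V$. Then $I(\lambda';V)\le R$ and $\E[d(\lambda',V)]\ge\E[d(\lambda,V)]-\E[\Delta(\lambda,\lambda')]$. This proves the first bound in \eqref{eq:cont}. By Pinsker's inequality, if $I(\lambda;V)\le r$, the law of $(\lambda,V)$ is within $L^1$ distance $\sqrt{2r}$ of the product of its marginals. Hence $\Phi(p,r)\le\Phi(p,0)+K\sqrt{2r}$, and concavity gives the second bound.
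\end{proof}

For the lower bound, a \emph{chart} means any probability density $q$ for the vector $\bX$, not necessarily a product. Its drift is
\[
\Gamma(\bl,q):=\int f_{\bl}\log\frac q{\bg}\,d\bx\in[-\infty,\infty).
\]
The positive part of the integrand has integral at most $1+KL$, so $\Gamma$ is well defined and may be averaged over $\bl$.

\begin{lem}\label{lem:charts}
For every detector with $\PFA(\tau)\le\alpha$ there are countably many charts $q_j$ and weights $a_j\ge0$ with $\sum_ja_j=1$ such that, for all $\bl\in\Lambda^L$ and $\gamma\ge0$,
\begin{equation}\label{eq:key}
(\gamma+4)\big(\ADD(\tau;\bl)+1\big)\ge b\,\big(1-\alpha-4KLe^m\theta_\gamma(\bl)\big),
\end{equation}
where $\theta_\gamma(\bl):=\sum_ja_j\mathbf 1\{\Gamma(\bl,q_j)>\gamma\}$.
\end{lem}

\begin{proof}
\emph{Step 1: levels.} Put $z=(1-\rho)/2\ge1/4$. For a working state $s$, let $h_n(s)$ be the $P_\infty$-expectation of $z^{\tau-n}$ when the detector is started in $s$ at time $n$. Put $h_n(\partial)=1$. Define the level
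\[
A_n(s):=\log\big(1+e^bh_n(s)\big).
\]
Then $A_n\ge0$ and $A_n(\partial)\ge b$. The detector sees only pre-change data up to time $t-1$, so
\begin{align*}
\E^{\bl}[h_{t-1}(M_{t-1});\tau\ge t]
&=\sum_{k\ge1}\rho(1-\rho)^{k-1}\E_\infty[z^{\tau-k+1};\tau\ge k]\\
&=\rho\,\E_\infty\Big[(1-\rho)^\tau\sum_{k=1}^\tau2^{-(\tau-k+1)};\ \tau<\infty\Big]\le\rho\alpha=e^{-b}.
\end{align*}
Since $\log(1+x)\le x$, the level at the change is small on average:
\begin{equation}\label{eq:start}
\E^{\bl}[A_{t-1}(M_{t-1});\tau\ge t]\le1 .
\end{equation}

\emph{Step 2: charts.} Let $Y_n:=A_n(M_n)-A_{n-1}(M_{n-1})$. For a working state $s$ put
\[
r_{n,s}(\bx):=\sum_{s'}\kappa_n(s'|s,\bx)\,e^{A_n(s')-A_{n-1}(s)} .
\]
This is the conditional mean of $e^{Y_n}$ given $M_{n-1}=s$ and $\bX_n=\bx$. The Markov property gives $h_{n-1}(s)=z\int\bg(\bx)\sum_{s'}\kappa_n(s'|s,\bx)h_n(s')\,d\bx$. Therefore
\[
\int\bg\,r_{n,s}\,d\bx=\frac{1+e^bh_{n-1}(s)/z}{1+e^bh_{n-1}(s)}\le4 .
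\]
Let $q_{n,s}$ be the density proportional to $\bg\,(1+r_{n,s})$. Its normalizing constant is at most $5$.

Write $\E_{n,s}$ for expectation given $M_{n-1}=s$ when $\bX_n\sim f_{\bl}$. By $y^+\le\log(1+e^y)$ and Jensen's inequality given $\bX_n$,
\begin{equation}\label{eq:drift}
\E_{n,s}[Y_n^+]\le\E_{n,s}\big[\log(1+r_{n,s}(\bX_n))\big]\le\Gamma(\bl,q_{n,s})+2 .
\end{equation}
We also need a bound on large jumps that holds in every state. Let $\xi=\log(f_{\bl}/\bg)(\bX_n)$. Then $\E_{n,s}[e^{Y_n-\xi}]=\int\bg\,r_{n,s}\,d\bx\le4$, so $\E_{n,s}[(Y_n-\xi)^+]\le\log5$. The mean and the variance of $\xi$ are both at most $KL$. Put $w=2KL$. The inequality $(x-a)^+\le x^2/(4a)$, with $x=\xi-\E[\xi]$ and $a=KL$, gives $\E[(\xi-w)^+]\le1/4$. Hence
\begin{equation}\label{eq:jump}
\E_{n,s}[(Y_n-w)^+]\le3 .
\end{equation}

Fix $\bl$ and $\gamma$, and call $(n,s)$ \emph{fast} if $\Gamma(\bl,q_{n,s})>\gamma$. We may assume that $\ADD=\ADD(\tau;\bl)$ is finite, so that $\tau<\infty$ almost surely. The event $\{t\le n\le\tau\}$ is determined by $t,M_0,\dots,M_{n-1}$. On this event, $\bX_n$ has conditional density $f_{\bl}$. Also $\sum_nP^{\bl}(t\le n\le\tau)\le\ADD+1$.

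\emph{Step 3: time-invariant detectors.} Here levels, charts and fastness do not depend on $n$. Give each of the $S$ charts weight $1/S$. The number of fast states is then $N=be^m\theta_\gamma(\bl)$. For $a\ge0$ let $\psi(a)$ be the Lebesgue measure of
\[
[0,a]\setminus\bigcup_{s\text{ fast}}[A(s),A(s)+w] .
\]
The function $\psi$ is nondecreasing and $1$-Lipschitz, and $a-wN\le\psi(a)\le a$. It is constant on each removed interval. Thus $\psi(A(M_n))-\psi(A(M_{n-1}))\le\chi_n$, where $\chi_n=(Y_n-w)^+$ if $M_{n-1}$ is fast and $\chi_n=Y_n^+$ otherwise. On $\{\tau\ge t\}$, telescoping gives
\[
b-wN-A(M_{t-1})\le\sum_{n=t}^\tau\chi_n .
\]
By \eqref{eq:drift} and \eqref{eq:jump}, each term has conditional mean at most $\gamma+3$. Take expectations over $\{\tau\ge t\}$ and use \eqref{eq:start}:
\[
(1-\alpha)b-wN-1\le(\gamma+3)(\ADD+1).
\]
This implies \eqref{eq:key}.

\emph{Step 4: clocked detectors.} Give $q_{n,s}$ a weight proportional to $P(t\le n\le t+b)$. These numbers sum to $(\lfloor b\rfloor+1)S\le2be^m$. On the event $\{t\le\tau\le t+b\}$,
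\[
b-A_{t-1}(M_{t-1})\le\sum_nY_n^+\,\mathbf 1\{t\le n\le\min(\tau,t+b)\}.
\]
By Markov's inequality this event has probability at least $1-\alpha-\ADD/b$. By \eqref{eq:drift} and \eqref{eq:jump}, $\E_{n,s}[Y_n^+]\le\gamma+3+w\mathbf 1\{(n,s)\text{ fast}\}$. The expected number of fast pairs visited during $t\le n\le t+b$ is at most $2be^m\theta_\gamma(\bl)$. Therefore
\[
(1-\alpha)b-\ADD-1\le(\gamma+3)(\ADD+1)+2wbe^m\theta_\gamma(\bl),
\]
which is \eqref{eq:key}.
\end{proof}

The next lemma shows that one chart has a large drift for only a few parameter vectors.

\begin{lem}\label{lem:few}
Let $q$ be a chart and $p\in\cP$. For $R\ge0$ and $\delta>0$,
\begin{equation}\label{eq:few1}
p^L\big\{\bl:\ W(p_{\bl},p)\le\delta,\ \Gamma(\bl,q)>L(\Phi(p,R)+\delta)\big\}\le e^{-LR}.
\end{equation}
If $\eta(p)<\infty$, then for $a\ge0$,
\begin{equation}\label{eq:few2}
p^L\big\{\bl:\ \Gamma(\bl,q)>\eta(p)\,a\big\}\le e^{-a}.
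\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal A\subset\Lambda^L$ have positive probability, and put $\nu=p^L(\cdot\,|\mathcal A)$. Draw $\bl\sim\nu$ and then $\bX=(X_1,\dots,X_L)\sim f_{\bl}$, and let $f_\nu$ be the density of $\bX$. Let $J$ be independent and uniform on $\{1,\dots,L\}$. Put $U=(J,\lambda_1,\dots,\lambda_{J-1})$, and let $\pi_U$ be the conditional law of $\lambda_J$ given $U$. The chain rule gives
\begin{equation}\label{eq:rate}
\log\frac1{p^L(\mathcal A)}=D(\nu,p^L)=L\,\E[D(\pi_U,p)]\ge L\,I(\lambda_J;U).
\end{equation}
For each $l$, $(X_1,\dots,X_{l-1})-(\lambda_1,\dots,\lambda_{l-1})-X_l$ is a Markov chain. By $D(f_\nu,q)\ge0$, the chain rule, and convexity of the divergence,
\begin{align}
\int\Gamma(\bl,q)\,\nu(d\bl)&\le D(f_\nu,\bg)=\sum_{l}\E\big[D(P_{X_l|X_1,\dots,X_{l-1}},g)\big]\nonumber\\
&\le\sum_l\E\big[D(P_{X_l|\lambda_1,\dots,\lambda_{l-1}},g)\big]=L\,\E[D(f_{\pi_U},g)].\label{eq:single}
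\end{align}

Let $\mathcal A$ be the set in \eqref{eq:few1}, and suppose that $p^L(\mathcal A)>e^{-LR}$. By \eqref{eq:rate}, $I(\lambda_J;U)\le R$. The law $\tilde p$ of $\lambda_J$ is the $\nu$-average of $p_{\bl}$, so $W(\tilde p,p)\le\delta$ by convexity. By \eqref{eq:single} and \eqref{eq:cont}, the $\nu$-average of $\Gamma$ is at most $L\Phi(\tilde p,R)\le L(\Phi(p,R)+\delta)$. This contradicts the definition of $\mathcal A$.

Now let $\mathcal A$ be the set in \eqref{eq:few2}, and suppose that $p^L(\mathcal A)>e^{-a}$. By \eqref{eq:single}, \eqref{eq:sdpi} and the equalities in \eqref{eq:rate}, the $\nu$-average of $\Gamma$ is at most $\eta(p)a$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Choose $r>0$ with $K\sqrt{2r}\le\delta/3$, and put
\[
\gamma:=L\big(\Phi(p,R+r)+\delta/3\big)\le L\big(\Phi(p,R)+2\delta/3\big).
\]
Let $\mathcal B=\{\bl:W(p_{\bl},p)\le\delta/3\}$. The law of large numbers for empirical measures gives $p^L(\mathcal B)\to1$. Apply \eqref{eq:few1}, with $R+r$ and $\delta/3$, to each chart of Lemma \ref{lem:charts}:
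\[
\int_{\mathcal B}4KLe^m\theta_\gamma(\bl)\,p^L(d\bl)\le4KLe^{m-L(R+r)}\to0 .
\]
So $4KLe^m\theta_\gamma(\bl)\to0$ in $p^L$-probability. By \eqref{eq:key}, on a set of probability tending to one,
\[
\ADD(\tau;\bl)\ge\frac{(1-o(1))\,b}{L(\Phi(p,R)+2\delta/3)+4}-1 .
\]
Since $b/L\to\infty$, the right side eventually exceeds $b/(L(\Phi(p,R)+\delta))$.
\end{proof}

For the upper bound we need one codebook that serves all test channels. Write $I(P,Q)$ for the mutual information of a channel $Q$ with input law $P$, and $P_{\by}$ for the type of $\by$.

\begin{lem}\label{lem:code}
Given finite sets $\cY$ and $\cV$ as in Section \ref{sec:proc} and $\zeta>0$, there are $\ell$ and a codebook $\mathcal C\subset\cV^\ell$ with the following property. For every $\by\in\cY^\ell$ and every channel $Q$ from $\cY$ to $\cV$, some $c\in\mathcal C$ satisfies
\[
|c|\le\ell\big(I(P_{\by},Q)+\zeta\big),\qquad
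\langle\by,c\rangle\ge\sum_{i=1}^\ell\sum_{v\in\cV}Q(v|y_i)\,y_i(v)-\zeta\ell .
\]
\end{lem}

\begin{proof}
Let $\omega$ be a joint type of length $\ell$ on $\cY\times\cV$, with mutual information $I(\omega)$. Fix $\by$ whose type is the first marginal of $\omega$, and draw a word uniformly from the type class of the second marginal. By the standard bounds on type classes \cite[Ch.~2]{CK}, the pair has joint type $\omega$ with probability at least $\beta:=(\ell+1)^{-|\cY||\cV|}e^{-\ell I(\omega)}$. Draw $\lceil(1+\ell\log|\cY|)/\beta\rceil$ words independently. By the union bound, with positive probability every such $\by$ has joint type $\omega$ with one of them. Fix such a list for each $\omega$, and let $\mathcal C$ be the union of the lists.

Describe a word by $\omega$ and its position in the list, keeping the shortest description if there are several. This code is prefix-free, and a word on the list for $\omega$ takes at most $\ell I(\omega)+O(\log\ell)$ nats. Given $\by$ and $Q$, round $P_{\by}\times Q$ to a joint type $\omega$ with the same first marginal, changing each entry by at most $1/\ell$. Take the corresponding word $c$. Then $\langle\by,c\rangle$ differs from the double sum by at most $K|\cY||\cV|$. Since mutual information is uniformly continuous, both claims hold for large $\ell$.
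\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
We may assume $\delta\le1$. Put $\zeta=\delta/16$. Constants in $O(\cdot)$ do not depend on $L$, $\alpha$, $\rho$ or $\bl$.

\emph{Step 1: ingredients.} Choose $\cV$ as in \eqref{eq:net}. For an integer $a\ge1$, let $\phi_v$ be $\log(f_v/g)$ clipped to $[-a,a]$ and rounded to a multiple of $1/a$. The estimator keeps the running sums of $\phi_v$, $v\in\cV$, over $n_0$ samples. These take at most $N_0=(2a^2n_0+1)^{|\cV|}$ values. Its output $y(v)$ is the average of $\phi_v$, clipped to $[-K,K]$. Under $f_\lambda$ the average has bias at most $(K+1)/a$ and standard deviation at most $a/\sqrt{n_0}$. Choose $a$ and then $n_0$ so large that, for all $\lambda$,
\begin{equation}\label{eq:est}
\E\Big[\max_{v\in\cV}|y(v)-d(\lambda,v)|\Big]\le|\cV|\Big(\frac{K+1}a+\frac a{\sqrt{n_0}}\Big)\le\zeta .
\end{equation}
Take $\ell$ and $\mathcal C$ from Lemma \ref{lem:code}. Finally, take integers $G\ge(\log N_0)/\zeta$ and $T\ge2Gn_0K/\zeta$.

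\emph{Step 2: memory and computation.} The counter takes $\lceil b\rceil$ values. The running sums of the active group take at most $N_0^{L/G+\ell}=O(e^{\zeta L})$ values. The string takes at most $2e^{(R+2\zeta)L}$ values. The histogram, the position in the period, the selected encoder and the void flag take $L^{O(1)}$ values together. Hence $m\le(R+3\zeta)L+O(\log L)\le(R+\delta)L$ for large $L$. Each slot needs $O(L)$ operations, since the blocks and the set of encoders have constant size.

\emph{Step 3: false alarms.} Define $Z_n$ for all $n$ by letting the procedure run past the alarm. The chart used at slot $n$ depends only on earlier data, so $\E_\infty[e^{Z_n}|\bX_1,\dots,\bX_{n-1}]=1$. By the maximal inequality for nonnegative martingales, the event $E_k=\{\sum_{j=k}^nZ_j\ge b\text{ for some }n\ge k\}$ has $P_\infty(E_k)\le e^{-b}$. By \eqref{eq:counter}, an alarm at time $n$ implies $E_k$ for some $k\le n$. Therefore
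\[
\PFA(\tau_{CC})=\E_\infty[(1-\rho)^{\tau_{CC}}]\le\sum_{k\ge1}(1-\rho)^ke^{-b}\le\alpha .
\]

\emph{Step 4: the learned chart.} Consider a period that starts at or after the change, and write $\Phi=\Phi(p_{\bl},R)$. By \eqref{eq:cont}, dropping the leftover sources changes $L\Phi$ by $O(1)$. So we may assume that $\ell$ divides $L$. Let
\[
\mathrm{err}:=\sum_l\max_{v\in\cV}|y_l(v)-d(\lambda_l,v)|
\]
in the first sweep. Primes will denote the same quantities in the second sweep.

Fix the outcome of the first sweep. By \eqref{eq:dual} and \eqref{eq:net}, there is a channel from $\Lambda$ to $\cV$ that has, for input law $p_{\bl}$, mutual information at most $R$ and $\E[d(\lambda,V)]\ge\Phi-2\zeta$. Let $J$ be uniform on $\{1,\dots,L\}$, and pass $\lambda_J$ through this channel to obtain $V$. Then $y_J-\lambda_J-V$ is a Markov chain, so
\[
I(y_J;V)\le R,\qquad \E[y_J(V)]\ge\Phi-2\zeta-\mathrm{err}/L .
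\]
Let $Q$ be the conditional law of $V$ given $y_J$, defined arbitrarily off the support of $y_J$. Lemma \ref{lem:code} provides an encoder $e_Q$. The law of $y_J$ is the average of the block types $P_{\by_j}$, and $I(\cdot,Q)$ is concave. Hence $\mathrm{len}(e_Q)\le(R+\zeta)L$. So $e_Q$ is eligible, and the selected encoder $e$ satisfies
\[
\mathrm{gain}(e)\ge\mathrm{gain}(e_Q)\ge L(\Phi-3\zeta)-\mathrm{err}.
\]

For each fixed encoder, $\mathrm{len}$ and $\mathrm{gain}$ are sums of $L/\ell$ independent bounded terms, with the same law in the two sweeps. Apply Chebyshev's inequality and a union bound over the encoders. With probability $1-O(1/L)$, none of these sums changes by more than $\zeta L$ between the sweeps. On that event the period is not void, and the stored chart satisfies
\[
\sum_ld(\lambda_l,v_l)\ge\mathrm{gain}'(e)-\mathrm{err}'\ge L(\Phi-4\zeta)-\mathrm{err}-\mathrm{err}' .
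\]
Off that event, the conditional mean of $Z_n$ is at least $-KL$. By \eqref{eq:est}, $\E[\mathrm{err}+\mathrm{err}']\le2\zeta L$. Hence in each of the last $T-2Gn_0$ slots of the period,
\begin{equation}\label{eq:mean}
\E\big[\lfloor Z_n\rfloor\big]\ge L(\Phi-6\zeta)-O(1).
\end{equation}

\emph{Step 5: delay.} Suppose that $\Phi>\delta$. Condition on $t=k$ and on the data before slot $k$. Let $\Xi_1,\Xi_2,\dots$ be the sums of $\lfloor Z_n\rfloor$ over the successive periods that start at or after $k$. They are i.i.d., because $Z_n$ depends only on the data of its own period. By \eqref{eq:mean} and $\Phi\le K$, for large $L$,
\[
\mu:=\E[\Xi_1]\ge T(1-\zeta/K)\,L(\Phi-7\zeta)\ge TL(\Phi-\delta/2).
\]
Also $\E[(\Xi_1^+)^2]\le KT^2L^2$, since $Z_n\le\sum_lF(X_{l,n})$.

Let $\sigma$ be the first $j$ with $\Xi_1+\dots+\Xi_j>b$. By \eqref{eq:counter}, the alarm comes no later than the end of that period. Lorden's inequality \cite{Lorden70} states that the mean overshoot of a random walk with drift $\mu>0$ over a nonnegative level is at most $\E[(\Xi_1^+)^2]/\mu$. With Wald's identity this gives $\E[\sigma]\le b/\mu+4K/\delta^2$. So the conditional mean of $(\tau_{CC}-k+1)^+$ is at most
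\[
T\big(1+\E[\sigma]\big)\le\frac b{L(\Phi-\delta/2)}+O(1).
\]
Since $b/L\to\infty$ and $\delta<\Phi\le K$, this is eventually at most $b/(L(\Phi-\delta))$, uniformly in $\bl$, $k$ and the past. Averaging over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eps}]
By continuity and compactness, $D_{\min}:=\min_\lambda D(f_\lambda,g)>0$. Take an $\epsilon$-optimal sequence and put $R=\liminf m/L$. If $R<0$, then $Le^m\to0$ along a subsequence. There \eqref{eq:key} with $\gamma=0$ gives $\ADD\ge(1-o(1))b/4$, which contradicts $\epsilon$-optimality.

If $0\le R<R^*(\epsilon)$, choose $p$ and $\delta>0$ with $\Phi(p,R)+\delta<(1-\epsilon)\bar D(p)$. Apply Theorem \ref{thm:lb} along a subsequence with $m/L\to R$. Together with the law of large numbers, it yields vectors $\bl$ with
\[
\frac{\ADD(\tau;\bl)}b\sum_lD(f_{\lambda_l},g)\ge\frac{\bar D(p)-o(1)}{\Phi(p,R)+\delta}.
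\]
The limit of the right side exceeds $1/(1-\epsilon)$, again a contradiction. Hence $R\ge R^*(\epsilon)$.

For $\epsilon>0$, the uniform convergence in Lemma \ref{lem:Phi} and $D_{\min}>0$ give $R^*(\epsilon)<\infty$. Whenever $R^*(\epsilon)$ is finite, \eqref{eq:cont} shows that $\Phi(p,R^*(\epsilon))\ge(1-\epsilon)\bar D(p)$ for all $p$. Apply Theorem \ref{thm:ub} with $R=R^*(\epsilon)$ and with $\delta\to0$ slowly enough. Since $\sum_lD(f_{\lambda_l},g)=L\bar D(p_{\bl})\ge LD_{\min}$, the resulting sequence is $\epsilon$-optimal.

Finally, let $|\Lambda|=I$. The choice $U=\lambda$ gives $R^*(0)\le\log I$. Conversely, let $p$ be uniform and suppose that $\Phi(p,R)=\bar D(p)$. Then there are variables $U$ with $I(\lambda;U)\le R$ and $I(\lambda;X|U)\to0$. The mutual information between $\lambda$ and $X$ is continuous in the law of $\lambda$. It vanishes only at point masses, because the $f_\lambda$ are distinct. Hence $H(\lambda|U)\to0$, and so $R\ge\log I$.
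\end{proof}

\subsection{Proofs in Section \ref{sec:ext}}\label{sec:proofext}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
We first show that
\begin{equation}\label{eq:slope}
\eta(p)=\sup_{R>0}\Phi(p,R)/R .
\end{equation}
For finite alphabets this is known \cite{AGKN}, and the same perturbation argument works here. Averaging \eqref{eq:sdpi} over $\pi_U$ gives $\Phi(p,R)\le\eta(p)R$.

Conversely, suppose that $\Phi(p,R)\le\eta'R$ for all $R>0$. Let $\pi$ have a bounded density with respect to $p$. For small $s>0$, define a binary $U$ by $P(U=1|\lambda)=s\,(d\pi/dp)(\lambda)$. The posterior given $U=1$ is $\pi$. The posterior given $U=0$ is $(p-s\pi)/(1-s)$, whose divergence from $p$ is $O(s^2)$. Thus
\[
s\,D(f_\pi,g)\le\eta'I(\lambda;U)=\eta's\,D(\pi,p)+O(s^2).
\]
Letting $s\to0$ gives $D(f_\pi,g)\le\eta'D(\pi,p)$. For general $\pi$ with $D(\pi,p)<\infty$, condition $\pi$ on $\{d\pi/dp\le c\}$ and let $c\to\infty$. Both sides converge, which proves \eqref{eq:slope}.

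By \eqref{eq:slope} and \eqref{eq:cont}, $\eta(\cdot)$ is lower semicontinuous. So $\eta=\eta(p^*)$ for some $p^*$. Data processing gives $\eta\le1$. Also $\eta>0$, because $\Phi(p^*,R)\to\bar D(p^*)>0$.

\emph{Lower bound.} Put $\gamma=\eta(\bar m+2\log L)$. By \eqref{eq:few2}, the mean of $4KLe^m\theta_\gamma(\bl)$ under $(p^*)^L$ is at most $4K/L$. By \eqref{eq:key}, some $\bl$ therefore satisfies
\[
\ADD(\tau;\bl)\ge\frac{b\,(1-\alpha-4K/L)}{\eta(\bar m+2\log L)+4}-1=\frac b{\eta\bar m}(1-o(1)).
\]

\emph{Upper bound.} Fix $0<\eta'<\eta$. The sets $\{p:\Phi(p,R)\le\eta'R\}$ are closed. They shrink as $R$ decreases, since $\Phi(p,\cdot)$ is concave and nonnegative. By \eqref{eq:slope} their intersection over $R>0$ is empty. By compactness there is $R>0$ with $\Phi(p,R)>\eta'R$ for all $p$.

Fix $0<\delta<\eta'R$, and run the compressed-chart procedure on the first $L'=\lfloor\bar m/(R+\delta)\rfloor$ sources only. Eventually $L'\le L$, and both $L'$ and $b/L'$ tend to infinity. Theorem \ref{thm:ub} gives $m\le\bar m$ and
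\[
\sup_{\bl}\ADD(\tau_{CC};\bl)\le\frac b{L'(\eta'R-\delta)}=\frac b{\bar m}\cdot\frac{R+\delta}{\eta'R-\delta}\,(1+o(1)).
\]
Let $\delta\to0$ and then $\eta'\to\eta$.
\end{proof}

\subsection{Proofs in Section \ref{sec:other}}\label{sec:minimax}

Suppose that $\E_\infty[\tau]\ge e^b$, and take $z=1/2$ in the proof of Lemma \ref{lem:charts}. Then $\sum_k\E_\infty[h_{k-1}(M_{k-1});\tau\ge k]\le1$, while $\sum_kP_\infty(\tau\ge k)\ge e^b$. So some $k$, which does not depend on $\bl$, has $P_\infty(\tau\ge k)>0$ and $\E_\infty[h_{k-1}(M_{k-1})\,|\,\tau\ge k]\le e^{-b}$. Put $t=k$ and condition on $\{\tau\ge k\}$. Then \eqref{eq:start} holds, and the rest of that proof gives \eqref{eq:key} with $\alpha=0$ for the conditional delay at $k$. This delay is at most Pollak's, which is at most Lorden's. The lower bounds follow as before.

For the upper bounds, Step 5 in the proof of Theorem \ref{thm:ub} already controls Lorden's delay. Put $\Sigma_0=0$ and $\Sigma_n=(1+\Sigma_{n-1})e^{Z_n}$. Under $P_\infty$, $\Sigma_n-n$ is a martingale, and $\Sigma_n\ge e^b$ at the alarm. Optional stopping and Fatou's lemma give $\E_\infty[\tau_{CC}]\ge e^b$.

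\section{Numerical Examples}\label{sec:num}

We evaluate the limiting formulas in two cases.

In the first example, $g$ is Bernoulli$(1/2)$, and each source changes to Bernoulli$(\beta)$ or Bernoulli$(1-\beta)$, where $0<\beta<1/2$. Let $H_2$ be the binary entropy function, with inverse taking values in $[0,1/2]$, and put $\beta*r=\beta(1-r)+(1-\beta)r$. Mrs.\ Gerber's lemma \cite{WZ} states that $H(X|U)\ge H_2(\beta*H_2^{-1}(H(\lambda|U)))$. Equality holds when all posteriors have the same entropy. Hence
\[
\Phi(p,R)=\log2-H_2\Big(\beta*H_2^{-1}\big((H_2(p)-R)^+\big)\Big).
\]
The worst case is $p=1/2$, and \eqref{eq:slope} gives $\eta=(1-2\beta)^2$. For $\beta=1/4$ the optimal efficiency $1-\epsilon$ is as follows.
\begin{center}
\begin{tabular}{l|cccc}
bits per source & $0.25$ & $0.50$ & $0.75$ & $1$\\ \hline
optimal efficiency & $0.32$ & $0.60$ & $0.83$ & $1$
\end{tabular}
\end{center}
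A chart that stores the parameters of some sources exactly and ignores the others has efficiency equal to the first row. Below one bit per source, joint compression is strictly better.

In the second example, $g=\mathcal N(0,1)$ and $f_\lambda=\mathcal N(\lambda,1)$ with $\Lambda=[0.4,2.8]$, the interval used in the first simulation of \cite{GBL}. Let $\sigma_p^2$ be the variance of $p$ and $N_p$ its entropy power. Then
\[
\tfrac12\log\big(1+N_pe^{-2R}\big)\le\bar D(p)-\Phi(p,R)\le\tfrac12\log\big(1+\sigma_p^2e^{-2R}\big).
\]
The left bound is the conditional entropy power inequality. The right bound follows by letting $U$ be $\lambda$ plus Gaussian noise of variance $\sigma_p^2/(e^{2R}-1)$ and using the maximum entropy property of the Gaussian law. On this interval the Kantorovich inequality gives $\sigma_p^2\le\frac9{16}\E_p[\lambda^2]$. Using the uniform law in the left bound, we obtain for $0<\epsilon\le9/16$
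\[
\frac12\log\frac{2.4^2}{2\pi e\,(e^{3.04\epsilon}-1)}\le R^*(\epsilon)\le\frac12\log\frac9{16\epsilon}.
\]
For a loss of one percent, the required memory is therefore between $1.7$ and $3$ bits per source, in addition to the counter.

\section{Conclusion}\label{sec:con}

We have characterized the first-order tradeoff between memory and delay in multi-source QCD with unknown post-change parameters. With $R$ nats per source, the information bottleneck function $\Phi(p,R)$ takes the place of the KL divergence in the classical delay formula. The compressed-chart procedure approaches this limit in linear time per slot, and no finite-state detector improves on it for typical parameters. When memory is sublinear and the pre-change law is a mixture of the post-change laws, the worst-case delay is asymptotic to $b/(\eta m)$.

The results are asymptotic, and we have not optimized the block length or the learning time of the procedure. Two cases remain open: linear memory with bounded $b/L$, where learning takes a constant fraction of the delay, and dependent sources.

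\end{document}
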